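\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp ranges of Cram\'er type moderate deviations\\
for the symmetric random walk on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the sums of a function along the stationary random walk on the circle with steps $\pm a$. We assume that $a$ is badly approximable, and that the function is centered, non-zero, and has Fourier coefficients $O(|k|^{-s})$ with $s>1$. For $s>4/3$, we prove that the tails are equivalent to the normal ones in the range $o(n^{1/6})$, with a Berry--Esseen bound of order $n^{-1/2}$. For $s<4/3$ we obtain $o(n^{(s-1)/2})$ and $n^{-3(s-1)/2}$, and a logarithm appears at $s=4/3$. Explicit examples show that none of these orders can be improved. Cram\'er's expansion holds in the full range $o(\sqrt n)$ for $s>2$, and in the range $o(n^{(s-1)/2})$ for $1<s<2$. In the latter case we construct a function for which no polynomial correction of bounded degree has a larger range.

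\medskip
\noindent\textbf{R\'esum\'e.} Nous \'etudions la marche al\'eatoire de pas $\pm a$ sur le cercle, o\`u $a$ est mal approchable, et les fonctions dont les coefficients de Fourier sont $O(|k|^{-s})$, $s>1$. Nous d\'eterminons pour cette classe la zone optimale d'\'equivalence avec la queue gaussienne et la vitesse optimale dans le th\'eor\`eme de Berry--Esseen.
\end{abstract}

\section{Introduction}

Let $a$ be irrational, let $\xi_0$ be uniformly distributed on $\T=\R/\Z$, and let $(U_i)_{i\ge0}$ be an independent simple symmetric random walk on $\Z$ with $U_0=0$. The symmetric random walk on the circle is the stationary Markov chain $\xi_i=\xi_0+aU_i$, whose kernel is $Ku(y)=\frac12(u(y+a)+u(y-a))$. Given a continuous function $f:\T\to\R$ with mean zero, put
\[
X_i=f(\xi_i),\qquad S_n=\sum_{i=1}^nX_i,\qquad W_n=\frac{S_n}{\sqrt n},\qquad \sigma_n^2=\E W_n^2 .
\]
We look for the largest range of $x\geq 0$ in which
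\begin{equation}\label{equiv}
\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}=1+o(1),
\end{equation}
where $\Phi$ is the standard normal distribution function. For bounded i.i.d.\ variables, (\ref{equiv}) holds for $x=o(n^{1/6})$, and a correction by a power series extends it to $x=o(\sqrt n)$; see Cram\'er \cite{Cr} and Petrov \cite{Pe}.

The walk is a standard test case for limit theorems under projective conditions. It is not strongly mixing, and the eigenvalues $\cos 2\pi ka$ of $K$ are dense in $[-1,1]$. Derriennic and Lin \cite{DL} studied its central limit theorem. Suppose that the Fourier coefficients of $f$ are $O(|k|^{-s})$ and that $a$ satisfies condition (D) below for every $\tau>1$. Dedecker and Rio \cite{DR} then obtained the rate $n^{-1/2}$ in the mean central limit theorem for $s>4$, and Dedecker et al.\ \cite{DMPU} proved the moderate deviation principle for $s>1$. Rates in the strong invariance principle are given by Dedecker, Doukhan and Merlev\`ede \cite{DDM}. For related walks we refer to Berkes and Borda \cite{BB} and Czudek and Dolgopyat \cite{CD}, and for failures of the central limit theorem to Czudek \cite{Cz}.

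Fan \cite{Fan} established Cram\'er type moderate deviations for bounded stationary sequences, and named this walk among the applications (see Section 3 therein). For smooth $f$, his results give (\ref{equiv}) for $x=o(n^{1/14}/\sqrt{\ln n})$, together with Berry--Esseen and quantile coupling bounds of order $n^{-1/6}\ln n$. Recently Jirak \cite{Ji} found optimal ranges for functions of i.i.d.\ innovations whose influence decays polynomially. The steps of the walk do not have this property, since changing one of them moves all later positions by $\pm2a$.

We determine how far these three results of Fan can be improved for the walk when $a$ is badly approximable. The range $o(n^{1/6})$ and the rate $n^{-1/2}$ hold for the whole class of functions if and only if $s>4/3$. For $1<s\le4/3$ we give upper bounds, and examples that attain them for all large $n$. A second threshold lies at $s=2$. Above it, Cram\'er's expansion holds as in the independent case. Below it, the optimal range for the class is $o(n^{(s-1)/2})$.

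The main step is to control $\E e^{zS_n}$ for complex $z$. We square the perturbed kernel repeatedly, and conjugate it each time to reduce its non-resonant off-diagonal part. This is in the spirit of the KAM theory of quasi-periodic operators; see Dinaburg and Sinai \cite{DS}, Kozlov \cite{Ko} and Eliasson \cite{El}. The commutator that generates the conjugation is borrowed from the flows of Brockett \cite{Br} and Wegner \cite{We}. We pass from cumulants to tails by the classical conjugate measure argument \cite{Cr,Pe,SS}.

Section \ref{sec2} contains the statements, Section \ref{sec3} some applications, and Section \ref{sec4} the proofs.

\section{Main results}\label{sec2}

Write $\langle t\rangle=\dist(t,\Z)$ and $\hat f(k)=\int_\T f(y)e^{-2\pi iky}dy$. We use two conditions.
\begin{description}
\item[(D):] $\tau\ge1$ and $\inf_{k\ge1}k^\tau\langle ka\rangle>0$.
\item[(F):] $s>\tau$, and $f\not\equiv0$ is real and continuous, with $\hat f(0)=0$ and $\sup_k|k|^s|\hat f(k)|<\infty$.
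\end{description}
We call $a$ badly approximable if (D) holds with $\tau=1$. Quadratic irrationals are examples. Set
\[
r=s/\tau>1,
\]
so that $r=s$ in the badly approximable case, and define
\[
\varsigma_n=\begin{cases}n^{-3(r-1)/2},& r<4/3,\\ n^{-1/2}(1+\ln n),& r=4/3,\\ n^{-1/2},& r>4/3,\end{cases}
\qquad
\rho_n=\begin{cases}n^{1-r/2},& r<2,\\ 1+\ln n,& r=2,\\ 1,& r>2,\end{cases}
\qquad N_n=\frac{\sqrt n}{\rho_n}.
\]
The letters $c,C$ denote positive constants, which may depend on $a,f,s,\tau$ and may change from line to line. The definitions give
\begin{equation}\label{sizes}
n^{-1/2}\le\varsigma_n,\qquad \varsigma_n^{-1/3}\le CN_n,\qquad \varsigma_nN_n\le C .
\end{equation}
By Lemma \ref{lemA} below, $\sigma_n$ tends to some $\sigma\in(0,\infty)$.

Let $\kappa_p(n)$ be the $p$th cumulant of $S_n$, and let $v_n=\sigma_n\sqrt n$. Near the origin, define
\[
H_n(w)=\ln\E e^{wS_n/v_n}-\frac{w^2}2=\sum_{p\ge3}\frac{\kappa_p(n)}{p!\,v_n^p}\,w^p
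\]
and the Cram\'er--Petrov series
\begin{equation}\label{defL}
L_n(x)=H_n(w)+\frac{(w-x)^2}2,\qquad\text{where } w+H_n'(w)=x .
\end{equation}
It starts with $\kappa_3(n)x^3/(6v_n^3)$. Its Taylor polynomial $L_n^{[d]}$ of degree $d$ involves only the first $d$ cumulants.

We begin with the upper bounds.

\begin{theorem}\label{th1}
Assume (D) and (F). There is $\alpha>0$ such that, for $n$ large enough and $0\le x\le\alpha N_n$, the series $L_n(x)$ converges, $|L_n(x)|\le Cx^3\varsigma_n$, and
\begin{equation}\label{main}
\Bigl|\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}-L_n(x)\Bigr|\le C(1+x)\varsigma_n .
\end{equation}
Consequently (\ref{equiv}) holds uniformly for $0\le x=o(\varsigma_n^{-1/3})$. For the lower tail, (\ref{main}) holds with $\PP(W_n\le-x\sigma_n)$ and $L_n(-x)$.
\end{theorem}

\begin{corollary}\label{coBE}
Under (D) and (F), for $n$ large enough,
\[
\sup_x|\PP(W_n\le x\sigma_n)-\Phi(x)|\le C\varsigma_n .
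\]
\end{corollary}

\begin{corollary}\label{coCr}
Assume (D) and (F).
\begin{description}
\item[{[i]}] If $r>2$, there are $\alpha>0$ and a function $\lambda$, analytic near $0$ and independent of $n$, such that for $n$ large enough and $0\le x\le\alpha\sqrt n$,
\[
\Bigl|\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}-\frac{x^3}{\sqrt n}\,\lambda\Bigl(\frac x{\sqrt n}\Bigr)\Bigr|\le C\,\frac{1+x}{\sqrt n}.
\]
\item[{[ii]}] If $r<2$ and $d=\lfloor2/(2-r)\rfloor$, then uniformly for $0\le x=o(n^{(r-1)/2})$,
\[
\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}=L_n^{[d]}(x)+o(1).
\]
\end{description}
\end{corollary}

\begin{remark}
We compare these statements with earlier ones.
\begin{enumerate}
\item Fan \cite{Fan} measures dependence by
\[
\eta_{1,n}=\sup_{k\ge n}\|\E[X_k|\xi_0]\|_\infty,\qquad
\eta_{2,n}=\sup_{k,l\ge n}\|\E[X_kX_l|\xi_0]-\E[X_kX_l]\|_\infty .
\]
The functions $f$ and $fK^mf$ have Fourier coefficients $O(|k|^{-s})$ uniformly in $m$. By (\ref{sums}) below, both quantities are therefore $O(n^{-r/2})$. The explicit ranges of \cite{Fan} then read $o(n^{(r-2)/(6r-4)})$ for $2<r<3$ and $o(n^{1/14}/\sqrt{\ln n})$ for $r\ge3$. Theorem \ref{th1} gives $o(n^{1/6})$ for all $r>4/3$.

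\item The exponent $\min\{1/6,(r-1)/2\}$ agrees formally with the one in Theorem 2.3 of Jirak \cite{Ji}, if his dependence exponent is taken to be $r/2$. The expansion in that theorem is stated in ranges $n^\vartheta$ with $\vartheta<1/2$, whereas the walk reaches the full range at a finite rate of decay.
\end{enumerate}
\end{remark}

The next theorem shows that the range for (\ref{equiv}) and the Berry--Esseen bound are optimal. Let $q_1<q_2<\cdots$ be the denominators of the convergents of $a$.

\begin{theorem}\label{th2}
Assume (D) with $\tau=1$, (F), and one of the following:
\begin{description}
\item[(a)] $s\le4/3$, $\hat f(k)\ge0$ for all $k$, and $\inf_jq_j^s\min\{\hat f(q_j),\hat f(2q_j)\}>0$;
\item[(b)] $s>4/3$ and $f(y)=\cos2\pi qy+\cos4\pi qy$, where $q\geq1$ is an integer with $\langle qa\rangle$ small enough.
\end{description}
Then, for $n$ large enough,
\begin{equation}\label{low1}
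\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}\ge c\,x^3\varsigma_n\qquad\text{for } C\le x\le cN_n,
\end{equation}
and
\begin{equation}\label{low2}
\sup_x|\PP(W_n\le x\sigma_n)-\Phi(x)|\ge c\,\varsigma_n .
\end{equation}
In particular, (\ref{equiv}) holds uniformly on $[0,x_n]$ if and only if $x_n=o(\varsigma_n^{-1/3})$.
\end{theorem}

One might hope to enlarge the range in Corollary \ref{coCr} [ii] by keeping more terms, or by choosing other coefficients. The following theorem rules this out.

\begin{theorem}\label{th3}
Assume (D) and $\liminf_{k\to\infty}k^\tau\langle ka\rangle<\infty$; the latter always holds if $\tau=1$. Let $\tau<s<2\tau$. There is a function $f$ satisfying (F) such that, for every $\epsilon>0$ and every sequence $(\Pi_n)$ of polynomials of bounded degree,
\[
\limsup_{n\to\infty}\ \sup_{0\le x\le\epsilon n^{(r-1)/2}}
\Bigl|\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}-\Pi_n(x)\Bigr|>0 .
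\]
Moreover, $\kappa_p(n)/n$ is unbounded for infinitely many $p$.
\end{theorem}

\begin{remark}
Two comments on the thresholds are in order.
\begin{enumerate}
\item Let $\tau=1$ and $1<s<2$. Functions of the H\"older class $C^s$ have Fourier coefficients $O(|k|^{-s})$. The lacunary series $\sum_jq_j^{-s}(\cos2\pi q_jy+\cos4\pi q_jy)$ satisfies (a) and belongs to $C^s$. The function constructed for Theorem \ref{th3} is also a lacunary series in $C^s$. So the same orders are optimal in the H\"older scale.

\item At $r=2$, Theorem \ref{th1} gives the expansion up to $x$ of order $\sqrt n/\ln n$. We do not know whether this logarithm is necessary.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec3}

\subsection{Functions with a cusp}

For $0<\gamma<2$, let $f(y)=\int_\T|\sin\pi t|^\gamma dt-|\sin\pi y|^\gamma$. A classical beta integral gives, for $k\ne0$,
\[
\hat f(k)=\frac{\Gamma(\gamma+1)\sin(\pi\gamma/2)}{2^\gamma\pi}\,
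\frac{\Gamma(|k|-\gamma/2)}{\Gamma(|k|+1+\gamma/2)} .
\]
These numbers are positive and of exact order $|k|^{-1-\gamma}$. Hence the results of Section \ref{sec2} apply with $s=1+\gamma$.

\begin{proposition}
Let $a$ be badly approximable and let $f$ be as above. Denote by $\Delta_n$ the supremum in (\ref{low2}).
\begin{description}
\item[{[i]}] If $\gamma<1/3$, the exact range of (\ref{equiv}) is $o(n^{\gamma/2})$, and $\Delta_n\asymp n^{-3\gamma/2}$.
\item[{[ii]}] If $\gamma=1/3$, the exact range is $o(n^{1/6}(\ln n)^{-1/3})$, and $\Delta_n\asymp n^{-1/2}\ln n$.
\item[{[iii]}] If $\gamma>1/3$, then (\ref{equiv}) holds for $0\le x=o(n^{1/6})$, and $\Delta_n=O(n^{-1/2})$.
\end{description}
\end{proposition}

\subsection{Algebraic and typical angles}

Condition (D) holds with every $\tau>1$ for almost every $a$, and for every algebraic irrational by Roth's theorem. This is the setting of Proposition 20 in \cite{DMPU}. Taking $\tau$ close to $1$, we get the following.

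\begin{proposition}
Assume (D) for every $\tau>1$. Let $f\not\equiv0$ be real, continuous and centered, with $\hat f(k)=O(|k|^{-s})$ for some $s>1$.
\begin{description}
\item[{[i]}] If $s\le4/3$, then (\ref{equiv}) holds uniformly for $0\le x\le n^\vartheta$, for every $\vartheta<(s-1)/2$.
\item[{[ii]}] If $s>4/3$, then (\ref{equiv}) holds uniformly for $0\le x=o(n^{1/6})$, and $\Delta_n=O(n^{-1/2})$.
\item[{[iii]}] If $s>2$, then the expansion of Corollary \ref{coCr} [i] holds.
\end{description}
\end{proposition}

\subsection{Quantile coupling inequalities}

Let $Z$ be standard normal, and let $Y_n$ be the quantile of $W_n/\sigma_n$ at level $\Phi(Z)$. Then $Y_n$ has the law of $W_n/\sigma_n$. For the walk, the coupling inequality of \cite{Fan} improves as follows.

\begin{proposition}\label{prQ}
Under (D) and (F), for $n$ large enough,
\[
|Y_n-Z|\le C(Y_n^2+1)\varsigma_n\qquad\text{on the event }\{|Y_n|\le cN_n\}.
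\]
Under the assumptions of Theorem \ref{th2}, for $n$ large enough, every coupling of $W_n/\sigma_n$ with a standard normal variable $Z$ satisfies $\E|W_n/\sigma_n-Z|\ge c\,\varsigma_n$.
\end{proposition}

\section{Proofs of Theorems and Corollaries}\label{sec4}

Conditions (D) and (F) are in force throughout. Write $e_k(y)=e^{2\pi iky}$ and $\mu_k=\cos2\pi ka$, so that $Ke_k=\mu_ke_k$.

\subsection{Preliminary lemmas}

The upper bounds use the arithmetic of $a$ only through the first lemma.

\begin{lemma}\label{lemA}
For $t>0$ and $n\geq 1$,
\begin{equation}\label{count}
\sum_{k\ne0,\ \langle2ka\rangle\le t}|k|^{-s}\le Ct^r,
\end{equation}
\begin{equation}\label{sums}
\sum_{k\ne0}|k|^{-s}|\mu_k|^n\le Cn^{-r/2},\qquad
\sum_{k\ne0}\frac{|k|^{-2s}}{1-|\mu_k|}<\infty .
\end{equation}
Moreover, $\sigma_n^2\to\sigma^2:=\sum_{k\ne0}|\hat f(k)|^2\frac{1+\mu_k}{1-\mu_k}\in(0,\infty)$.
\end{lemma}

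\begin{proof}
The set $\{k:\langle2ka\rangle\le t\}$ contains $0$. Two distinct elements $k,l$ satisfy $\langle2(k-l)a\rangle\le2t$, so $|k-l|\ge ct^{-1/\tau}$ by (D). As $s>1$, this gives (\ref{count}).

We have $|\mu_k|=\cos(\pi\langle2ka\rangle)\le\exp(-\pi^2\langle2ka\rangle^2/2)$. Split the sums dyadically according to $\langle2ka\rangle$ and use (\ref{count}). This gives the first part of (\ref{sums}). Since $r>1$, it also gives $\sum_{k\ne0}|k|^{-s}\langle2ka\rangle^{-1}<\infty$, which implies the second part.

Thus the covariances $\E X_0X_m=\sum_k|\hat f(k)|^2\mu_k^m$ are absolutely summable, and $\sigma_n^2\to\sigma^2<\infty$. The limit is positive because $f\not\equiv0$ and $\mu_k\ne-1$.
\end{proof}

Let $\mathcal A$ be the space of functions on $\T$ with finite norm $\sum_k|\hat u(k)|$. Define $T_zu=K(e^{zf}u)$ on $\mathcal A$, and denote the operator norm by $\|\cdot\|$. By the Markov property,
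\[
M_n(z):=\E e^{zS_n}=\int_\T T_z^n1 .
\]
The next lemma is the core of the paper.

\begin{lemma}\label{lemB}
There is $c_0>0$ such that, for all $n\ge1$, $M_n$ has no zero in the disc $|z|\le c_0/\rho_n$. Let $\psi_n$ be its logarithm with $\psi_n(0)=0$. In this disc,
\begin{equation}\label{opnorm}
\|T_z^n\|\le|M_n(z)|\,e^{C|z|\rho_n}
\end{equation}
and
\begin{equation}\label{add}
|\psi_n(z)-\psi_m(z)-\psi_{n-m}(z)|\le C|z|\rho_n,\qquad 1\le m<n .
\end{equation}
\end{lemma}

\begin{proof}
If $r>2$, we decrease $s$ if necessary so that $2<r<3$. This does not change $\rho_n$.

\medskip
\emph{Step 1. An algebra of symbols.}
Put $\omega=2\pi a$. Consider functions $u(k,\theta)$ of $k\in\Z$ and $\theta$, which in $\theta$ are $2\pi$-periodic, continuous on $|\Im\theta|\le1$ and holomorphic inside. For $0\le h\le1$ let
\[
\|u\|_h=\sum_k\sup_{|\Im\theta|\le h}|u(k,\theta)|,\qquad
[u]_h=\sup_k|k|^s\sup_{|\Im\theta|\le h}|u(k,\theta)| .
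\]
We call $u$ a symbol if both are finite for $h=1$. Define the product and the transpose by
\[
(uv)(k,\theta)=\sum_lu(k-l,\theta+l\omega)\,v(l,\theta),\qquad
u^{\mathsf t}(k,\theta)=u(k,-\theta-k\omega).
\]
The product is associative, being that of the matrices with entry $u(k,\theta+m\omega)$ at position $(m+k,m)$. Substituting $k-l$ for $l$ shows that $(uv)^{\mathsf t}=v^{\mathsf t}u^{\mathsf t}$. We call $u$ symmetric if $u^{\mathsf t}=u$.

If $k=k_1+\dots+k_m$, then some $|k_i|\ge|k|/m$. Hence
\begin{equation}\label{tame}
\|u_1\cdots u_m\|_h\le\prod_i\|u_i\|_h,\qquad
[u_1\cdots u_m]_h\le m^s\sum_i[u_i]_h\prod_{l\ne i}\|u_l\|_h .
\end{equation}
In particular the exponential of a symbol is a symbol.

A symbol acts on $\mathcal A$ by $ue_m=\sum_ku(k,m\omega)e_{m+k}$. The action respects products, and $\|u\|\le\|u\|_0$. A symbol that vanishes for $k\ne0$ is called diagonal, and is identified with a function of $\theta$. A diagonal symbol is symmetric if and only if it is even. The kernel $K$ has the diagonal symbol $\cos\theta$, and multiplication by a function $g$ has the symmetric symbol $\hat g(k)$.

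Take $g=e^{zf/2}$ with $|z|\le1$, and $Q=gKg$. Then $Q$ is symmetric and $T_z^n=g^{-1}Q^ng$. Since $Q(k,\theta+\pi)=-Q(k,\theta)$, the symbol $Q^2$ is $\pi$-periodic in $\theta$. By (F) and (\ref{tame}),
\begin{equation}\label{init}
\|g^{\pm1}-1\|_1+\|Q-K\|_1+\|Q^2-K^2\|_1+[Q^2]_1\le C|z| .
\end{equation}

\medskip
\emph{Step 2. One squaring.}
Let
\[
\Theta(x,y)=(x+y)\bigl(1-(x-y)^2\bigr).
\]
This polynomial is symmetric, $0\le\Theta\le2$ on $[0,1]^2$, and $0\le\Theta(0,y)<0.4$ for $y\in[0,1]$. Fix an absolute constant $\delta\in(0,1/10]$ such that, for complex $x$ and $y$,
\begin{equation}\label{half}
|\Theta(x,y)|\le\tfrac12\qquad\text{if } |x|\le10\delta \text{ and } \dist(y,[0,1])\le10\delta .
\end{equation}

For $j\ge1$, set $h_j=\delta2^{-j/2}$ and $\chi_j(\theta)=(\cos\theta)^{2^j}$. For real $\theta$,
\begin{equation}\label{gauss}
0\le\chi_j(\theta)\le\exp\{-2^{j-1}\dist(\theta,\pi\Z)^2\}.
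\end{equation}
For complex $\theta$ we have $|\chi_j(\theta)|\le\exp\{2^{j-1}(\Im\theta)^2\}$. By Cauchy's inequality,
\begin{equation}\label{lip}
|\chi_j(\theta)-\chi_j(\Re\theta)|\le e^22^{j/2}|\Im\theta|\qquad\text{for } |\Im\theta|\le2^{-j/2}.
\end{equation}
Suppose that a diagonal symbol $u$ is even and $\pi$-periodic, with $u(0)=0$. It has a double zero at $0$, so Schwarz's lemma gives $|u(\theta)|\le\|u\|_{h_j}\min\{1,\theta^2/h_j^2\}$ for real $|\theta|\le\pi/2$. By (\ref{gauss}),
\begin{equation}\label{schwarz}
|u(\theta)|\le C\|u\|_{h_j}\bigl(1-\chi_j(\theta)\bigr),\qquad\theta\in\R .
\end{equation}

We shall construct symmetric $\pi$-periodic symbols $R_j$ with $R_j(0,0)=1$. Given $R_j$, write $R_j=P_j+V_j$, where $P_j=R_j(0,\cdot)$ is the diagonal part. Let
\[
b_j=\|V_j\|_{h_j},\qquad E_j=\|P_j-\chi_j\|_{h_j},
\]
and let $D_j$ be the least number such that $|P_j-\chi_j|\le D_j(1-\chi_j)$ on $\R$. Observe that
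\begin{equation}\label{contr}
D_j\le1\quad\Longrightarrow\quad\|P_j\|_0\le1 .
\end{equation}
We start from $R_1=Q^2/\zeta_0$, where $\zeta_0=Q^2(0,0)=1+O(|z|)$. By (\ref{init}) and (\ref{schwarz}), for small $|z|$,
\begin{equation}\label{start}
b_1+D_1+E_1+[V_1]_{h_1}\le C|z| .
\end{equation}

Suppose that $b_j,D_j,E_j\le\delta'$, where $\delta'\le\delta$ is a small constant. Define
\[
G_j=V_jP_j-P_jV_j,\qquad
R_{j+1}=\zeta_j^{-1}e^{-G_j}R_j^2e^{G_j},\qquad
\zeta_j=(e^{-G_j}R_j^2e^{G_j})(0,0).
\]
Since $P_j$ and $V_j$ are symmetric, $G_j^{\mathsf t}=-G_j$. So $R_{j+1}$ is again symmetric and $\pi$-periodic. We claim that $\zeta_j\ne0$ and that, with $\varkappa=2^{-1/2}$,
\begin{align}
D_{j+1}&\le D_j+Cb_j^2,\label{rD}\\
E_{j+1}&\le4D_j^{1-\varkappa}E_j^{\varkappa}+Cb_j^2,\label{rE}\\
[V_{j+1}]_h&\le2[V_j]_h\exp\{C(b_j+E_j+2^{j/2}h)\},\qquad0\le h\le h_j,\label{rV}\\
b_{j+1}&\le\tfrac12b_j+C2^{-jr/2}[V_j]_{h_j}+Cb_j^2.\label{rb}
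\end{align}

Let $h\le h_j$. By (\ref{lip}),
\begin{equation}\label{near}
|P_j(\theta)-\chi_j(\Re\theta)|\le E_j+e^22^{j/2}h\le9\delta\qquad\text{for } |\Im\theta|\le h .
\end{equation}
In particular $\|P_j\|_h\le2$. Since
\[
G_j(k,\theta)=\bigl(P_j(\theta)-P_j(\theta+k\omega)\bigr)V_j(k,\theta),
\]
we get $\|G_j\|_h\le4b_j$ and $[G_j]_h\le4[V_j]_h$. Expanding the exponentials gives
\[
e^{-G_j}R_j^2e^{G_j}=P_j^2+\bigl(P_jV_j+V_jP_j+P_j^2G_j-G_jP_j^2\bigr)+\mathcal E_j ,
\]
where each monomial of $\mathcal E_j$ has at least two factors from $\{V_j,G_j\}$. As $[P_j]_h=0$, (\ref{tame}) yields
\[
\|\mathcal E_j\|_h\le Cb_j^2,\qquad[\mathcal E_j]_h\le Cb_j[V_j]_h .
\]
The term in parentheses has no diagonal part. Hence $|\zeta_j-1|\le Cb_j^2\le\frac12$ for small $\delta'$, and
\begin{equation}\label{newP}
\|P_{j+1}-P_j^2\|_{h_j}\le Cb_j^2 .
\end{equation}
Computing the same term for $k\ne0$, we find
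\begin{equation}\label{newV}
\zeta_jV_{j+1}(k,\theta)=\Theta\bigl(P_j(\theta),P_j(\theta+k\omega)\bigr)V_j(k,\theta)+\mathcal E_j(k,\theta).
\end{equation}

\emph{Proof of (\ref{rD}).} On $\R$, by (\ref{contr}),
\[
|P_j^2-\chi_{j+1}|=|P_j-\chi_j|\,|P_j+\chi_j|\le D_j(1-\chi_j)(1+\chi_j)=D_j(1-\chi_{j+1}).
\]
The function $P_{j+1}-P_j^2$ is even, $\pi$-periodic and zero at $0$. By (\ref{schwarz}) and (\ref{newP}), its modulus on $\R$ is at most $Cb_j^2(1-\chi_j)\le Cb_j^2(1-\chi_{j+1})$.

\emph{Proof of (\ref{rE}).} We have $\|P_j-\chi_j\|_0\le D_j$ and $h_{j+1}=\varkappa h_j$. The three lines theorem and the maximum principle give $\|P_j-\chi_j\|_{h_{j+1}}\le D_j^{1-\varkappa}E_j^\varkappa$. Multiply by $\|P_j+\chi_j\|_{h_j}\le4$ and use (\ref{newP}).

\emph{Proof of (\ref{rV}).} By (\ref{near}), and because $|\Theta|\le2$ on $[0,1]^2$, the factor $\Theta$ in (\ref{newV}) has modulus at most $2+C(E_j+2^{j/2}h)$ for $|\Im\theta|\le h$. The bounds on $[\mathcal E_j]_h$ and $\zeta_j$ give the claim.

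\emph{Proof of (\ref{rb}).} Call $k\ne0$ resonant if $\langle2ka\rangle\le2^{-j/2}\sqrt{\ln(1/\delta)}$. Note that $\dist(k\omega,\pi\Z)=\pi\langle2ka\rangle$. If $k$ is not resonant, one of $\Re\theta$ and $\Re\theta+k\omega$ is therefore at distance at least $\frac\pi22^{-j/2}\sqrt{\ln(1/\delta)}$ from $\pi\Z$. At that point $\chi_j\le\delta$, by (\ref{gauss}). By (\ref{near}) and (\ref{half}), the factor $\Theta$ in (\ref{newV}) then has modulus at most $\frac12$ on $|\Im\theta|\le h_j$. For resonant $k$ the factor is bounded, and by (\ref{count}) these $k$ contribute at most $C2^{-jr/2}[V_j]_{h_j}$. Summing over $k$ proves (\ref{rb}).

\medskip
\emph{Step 3. Iteration.}
Let $2^J\le n<2^{J+1}$ and $|z|\rho_n\le c_0$. Put
\[
\varepsilon_j=\begin{cases}|z|\,2^{j(2-r)/2},& r\le2,\\ |z|\,2^{j(2-r)/4},& 2<r<3,\end{cases}
\qquad\bar\varepsilon_j=\max\{\varepsilon_j,|z|\}.
\]
Then $\varepsilon_{j+1}\ge\frac34\varepsilon_j$, the sequence $\bar\varepsilon_j$ is non-decreasing, and
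\begin{equation}\label{eps}
\bar\varepsilon_J+\sum_{j=1}^J\varepsilon_j\le C|z|\rho_n\le Cc_0 .
\end{equation}
We show by induction that $R_j$ is defined for $1\le j\le J$, with
\begin{equation}\label{ind}
D_j\le C_1\bar\varepsilon_j,\qquad E_j\le C_2\bar\varepsilon_j,\qquad b_j\le C_3\varepsilon_j .
\end{equation}
The constants $C_1,C_2,C_3$ are chosen large in this order, and $c_0$ is then chosen small. The case $j=1$ is (\ref{start}).

Assume (\ref{ind}) up to some $j<J$. For small $c_0$, (\ref{eps}) shows that Step 2 applies at all levels $i\le j$, and that
\[
\sum_{i\le j}b_i^2\le C_3^2\,\bar\varepsilon_j\sum_{i\le j}\varepsilon_i\le\bar\varepsilon_j .
\]
By (\ref{start}) and (\ref{rD}), $D_{j+1}\le C\bar\varepsilon_j$, which fixes $C_1$. By (\ref{rE}), $E_{j+1}\le(4C_1^{1-\varkappa}C_2^\varkappa+C)\bar\varepsilon_j$. As $\varkappa<1$, this is at most $C_2\bar\varepsilon_j$ for large $C_2$.

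Next apply (\ref{rV}) at the levels $1,\dots,j-1$, always with the same width $h=h_j$. Since $\sum_{i<j}2^{i/2}h_j\le C$,
\[
[V_j]_{h_j}\le C|z|\,2^j\exp\Bigl\{C\sum_{i<j}(b_i+E_i)\Bigr\}.
\]
If $r\le2$, then $\bar\varepsilon_i=\varepsilon_i$, and the sum is at most $1$ for small $c_0$. If $r>2$, the sum is at most $1+C_2c_0j$, so the exponential is at most $C2^{j(r-2)/4}$ for small $c_0$. In both cases
\[
2^{-jr/2}[V_j]_{h_j}\le C\varepsilon_j ,
\]
with $C$ independent of $C_3$. Now (\ref{rb}) gives $b_{j+1}\le(\frac12C_3+C+1)\varepsilon_j$ for small $c_0$. If $C_3\ge4(C+1)$, this is at most $\frac34C_3\varepsilon_j\le C_3\varepsilon_{j+1}$. The induction is complete.

\medskip
\emph{Step 4. Conclusion.}
Write $n=\sum_{j=0}^Jn_j2^j$ with $n_j\in\{0,1\}$. Using $Q^2=\zeta_0R_1$ and $R_j^2=\zeta_je^{G_j}R_{j+1}e^{-G_j}$ repeatedly, we obtain
\[
T_z^n=A_n\;g^{-1}Q^{n_0}R_1^{n_1}e^{G_1}R_2^{n_2}\cdots e^{G_{J-1}}R_J^{n_J}e^{-G_{J-1}}\cdots e^{-G_1}g
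\]
for some scalar $A_n\ne0$. Replace $g^{\pm1}$ and $e^{\pm G_j}$ by $1$, $Q$ by $K$, and $R_j$ by $P_j$. By (\ref{contr}), each new factor is diagonal, has $\|\cdot\|_0$-norm at most $1$, and equals $1$ at $\theta=0$. By (\ref{init}), (\ref{ind}) and (\ref{eps}), the norms of the changes add up to at most $C|z|\rho_n$. Hence
\[
T_z^n=A_n(B_n+B_n'),\qquad\text{with }\ \|B_n\|\le1,\quad B_n1=1,\quad\|B_n'\|\le C|z|\rho_n .
\]
It follows that $M_n(z)=A_n(1+O(|z|\rho_n))$. After decreasing $c_0$, this shows that $M_n(z)\ne0$ and proves (\ref{opnorm}).

The same representation holds for $m$ and $n-m$, since $\rho_n$ is non-decreasing. From $T_z^n=T_z^mT_z^{n-m}$ we get
\[
M_n(z)=A_mA_{n-m}\bigl(1+O(|z|\rho_n)\bigr)=M_m(z)M_{n-m}(z)\bigl(1+O(|z|\rho_n)\bigr).
\]
For small $c_0$, the last factor stays within $\frac12$ of $1$ in the whole disc. Its principal logarithm is therefore $\psi_n-\psi_m-\psi_{n-m}$, and (\ref{add}) follows.
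\end{proof}

\begin{lemma}\label{lemC}
For $n\ge1$ and $p\ge3$,
\begin{equation}\label{cum}
|\kappa_p(n)|\le p!\,C^p\,n\sum_{1\le 2^j\le n}2^{-j}\rho_{2^j}^{\,p}\le p!\,C^p\rho_n^{p-3}n^{3/2}\varsigma_n .
\end{equation}
If $r>2$, there are numbers $\kappa_p$ such that $|\kappa_p|+|\kappa_p(n)-n\kappa_p|\le p!\,C^p$ for all $n\ge1$ and $p\ge2$.
\end{lemma}

\begin{proof}
By (\ref{add}) and Cauchy's inequality, for $p\geq2$,
\begin{equation}\label{cumadd}
|\kappa_p(n)-\kappa_p(m)-\kappa_p(n-m)|\le p!\,(C\rho_n)^p .
\end{equation}
Also $|\kappa_p(1)|\le p!\,C^p$, as $f$ is bounded. Let $2^J\le n<2^{J+1}$. Split $n$ into $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and repeat until all pieces equal $1$. After $i$ rounds there are at most $2^i$ pieces, each at most $2^{J+1-i}$. Summing (\ref{cumadd}) over the splittings and using $\rho_{2m}\le2\rho_m$ gives the first inequality in (\ref{cum}). The second follows from $\sum_{1\le2^j\le n}2^{-j}\rho_{2^j}^3\le C\sqrt n\,\varsigma_n$.

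If $r>2$, then (\ref{cumadd}) says that both sequences $\pm\kappa_p(n)+p!\,C^p$ are subadditive. Fekete's lemma gives $\kappa_p=\lim\kappa_p(n)/n$ and $|\kappa_p(n)-n\kappa_p|\le p!\,C^p$. The case $n=1$ bounds $\kappa_p$.
\end{proof}

The last lemma reaches outside the disc of Lemma \ref{lemB}, in the directions near the imaginary axis.

\begin{lemma}\label{lemD}
If $2|\Re z|\le|\Im z|\le c$, then $|M_n(z)|\le Ce^{-\sigma^2n|z|^2/4}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $z\ne0$ and $m=\lfloor|z|^{-2}\rfloor$. As $z\to0$ we have $|z|\rho_m\to0$, because $r>1$. By (\ref{opnorm}) and (\ref{cum}), uniformly for $1\le l\le m$,
\[
\|T_z^l\|\le\exp\Bigl\{\tfrac12l\sigma_l^2\Re(z^2)+C\varsigma_m+C|z|\rho_m\Bigr\}.
\]
Here $\Re(z^2)\le-\frac35|z|^2$. So for small $|z|$ we have $\|T_z^m\|\le e^{-\sigma^2/4}$, and $\|T_z^l\|\le2$ for $l<m$. Thus $|M_n(z)|\le\|T_z^n\|\le2e^{-\sigma^2\lfloor n/m\rfloor/4}$.
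\end{proof}

\subsection{Proof of Theorem \ref{th1} and Corollary \ref{coBE}}

Let $n$ be large. By (\ref{cum}), the coefficient of $w^p$ in $H_n$ is at most $C^p\varsigma_nN_n^{3-p}$ in modulus. In view of (\ref{sizes}), there is $c_1>0$ such that, for complex $|w|\le c_1N_n$,
\begin{equation}\label{Hb}
|H_n^{(i)}(w)|\le C\varsigma_n|w|^{3-i}\quad(0\le i\le3),\qquad|H_n''(w)|\le\tfrac14 .
\end{equation}
For complex $|x|\le c_1N_n/2$, the map $w\mapsto x-H_n'(w)$ is a contraction of this disc. Its fixed point $w$ depends analytically on $x$, is real for real $x$, and satisfies
\begin{equation}\label{wx}
|w-x|\le\tfrac14|w|,\qquad|w-x|\le C\varsigma_n|x|^2 .
\end{equation}
So $L_n$ is analytic for $|x|\le c_1N_n/2$, with $|L_n(x)|\le C\varsigma_n|x|^3$. By Schwarz's lemma,
\begin{equation}\label{Lcubic}
\Bigl|L_n(x)-\frac{\kappa_3(n)}{6v_n^3}x^3\Bigr|\le C\varsigma_n\frac{|x|^4}{N_n}.
\end{equation}

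Now let $0\le x\le\alpha N_n$ with $\alpha\le c_1/8$, so that $0\le w\le c_1N_n/4$. Let $\PP_w$ be the probability with density proportional to $e^{wS_n/v_n}$. Under $\PP_w$, the variable $V=S_n/v_n-x$ has mean $0$ and variance $b^2=1+H_n''(w)\in[\frac34,\frac54]$. Let $\varphi$ be its characteristic function. For $|t|\le c_1N_n/2$,
\[
\varphi(t)=\exp\Bigl\{-\frac{t^2}2+H_n(w+it)-H_n(w)-itH_n'(w)\Bigr\}.
\]
By (\ref{Hb}), the exponent has real part at most $-3t^2/8$, and it differs from $-b^2t^2/2$ by at most $C\varsigma_n|t|^3$. Therefore
\[
|\varphi(t)-e^{-b^2t^2/2}|\le C\varsigma_n|t|^3e^{-3t^2/8}.
\]
If $c_1N_n/2<|t|\le c\sqrt n$, then $|t|\ge2w$. Since $M_n(w/v_n)\ge1$ by Jensen's inequality, Lemma \ref{lemD} gives $|\varphi(t)|\le Ce^{-ct^2}$ for such $t$. Esseen's smoothing inequality \cite[Section XVI.3]{Fe} now yields
\begin{equation}\label{tiltBE}
\sup_y|\PP_w(V\le y)-\Phi(y/b)|
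\le C\int_{|t|\le c\sqrt n}\frac{|\varphi(t)-e^{-b^2t^2/2}|}{|t|}\,dt+\frac C{\sqrt n}
\le C\varsigma_n .
\end{equation}
For $x=0$ we have $w=0$ and $b=1$, and (\ref{tiltBE}) is Corollary \ref{coBE}.

Put $\mathcal M(y)=e^{y^2/2}(1-\Phi(y))$. The function $y\mapsto e^{-wy}\mathbf 1_{\{y\ge0\}}$ has total variation at most $2$. By (\ref{defL}) and (\ref{tiltBE}),
\[
\PP(W_n\ge x\sigma_n)=e^{L_n(x)-x^2/2}\,\E_w\bigl[e^{-wV}\mathbf 1_{\{V\ge0\}}\bigr]
=e^{L_n(x)-x^2/2}\bigl(\mathcal M(wb)+O(\varsigma_n)\bigr).
\]
The standard bounds on Mills' ratio give $\mathcal M(y)\ge c/(1+y)$ and $|(\ln\mathcal M)'(y)|\le C/(1+y)$ for $y\ge0$. By (\ref{Hb}) and (\ref{wx}), we have $wb\ge x/2$ and $|wb-x|\le C\varsigma_nx^2$. Hence $\mathcal M(wb)=\mathcal M(x)e^{O(x\varsigma_n)}$, and
\[
\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}=e^{L_n(x)}\bigl(1+O((1+x)\varsigma_n)\bigr).
\]
By (\ref{sizes}), the error term is at most $\frac12$ for small $\alpha$ and large $n$. Taking logarithms proves (\ref{main}). The range for (\ref{equiv}) follows from (\ref{sizes}). Replacing $f$ by $-f$ gives the lower tail. \qed

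\subsection{Proof of Corollary \ref{coCr}}

Suppose that $H_n=H^\flat+H^\sharp$, and that (\ref{Hb}) holds for all the functions $H^\flat+tH^\sharp$ with $0\le t\le1$. Let $w_t(x)$ be the corresponding fixed point, and let $L^\flat$ be the series (\ref{defL}) built from $H^\flat$. Since $w_t(x)$ is a critical point of $w\mapsto H^\flat(w)+tH^\sharp(w)+(w-x)^2/2$, differentiation in $t$ gives
\begin{equation}\label{interp}
L_n(x)=L^\flat(x)+\int_0^1H^\sharp(w_t(x))\,dt,\qquad|x|\le c_1N_n/2 .
\end{equation}
In both cases below, (\ref{Hb}) follows from bounds on the coefficients, after decreasing $c_1$ if necessary.

[i] Take $H^\flat(w)=n\sum_{p\ge3}\frac{\kappa_p}{p!}\bigl(\frac w{\sigma\sqrt n}\bigr)^p$. By scaling, $L^\flat(x)=\frac{x^3}{\sqrt n}\lambda(\frac x{\sqrt n})$ with $\lambda$ analytic near $0$ and independent of $n$. Lemma \ref{lemC} gives $\sigma_n^2=\sigma^2+O(1/n)$, and then $|H^\sharp(w)|\le C|w|^3n^{-3/2}$. By (\ref{interp}), $|L_n(x)-L^\flat(x)|\le Cx/\sqrt n$ for $0\le x\le\alpha\sqrt n$. We conclude by (\ref{main}).

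[ii] Let $\nu=2/(2-r)$, so that $\rho_n^\nu=n$ and $d=\lfloor\nu\rfloor$. The first inequality in (\ref{cum}) gives
\begin{equation}\label{three}
|\kappa_p(n)|\le
\begin{cases}Cn,& 3\le p<\nu,\\ Cn\ln n,& p=\nu,\\ p!\,(C\rho_n)^p,& p>\nu .\end{cases}
\end{equation}
Let $H^\flat$ consist of the terms of $H_n$ with $p<\nu$. Then $|(H^\sharp)'(w)|\le CN_n^{-1}\ln n$ for $|w|\le c_1N_n$. By (\ref{interp}) and (\ref{wx}),
\[
|L_n(x)-L^\flat(x)-H^\sharp(x)|\le C\varsigma_nN_n\ln n,\qquad|x|\le c_1N_n/2 .
\]
The right-hand side tends to $0$, because $\varsigma_nN_n$ decays polynomially when $r<2$.

The polynomial $H^\flat$ satisfies (\ref{Hb}) with $n^{-1/2}$ and $\sqrt n$ in place of $\varsigma_n$ and $N_n$. So $L^\flat$ is analytic and $O(n)$ on a disc of radius $c\sqrt n$. On $|x|\le c_1N_n/2$, its Taylor remainder after degree $d$ is therefore $O(n\rho_n^{-d-1})=o(1)$. Subtracting the Taylor polynomial of degree $d$ increases the supremum on a disc by a factor of at most $d+2$. We obtain
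\begin{equation}\label{tail}
F_n(y):=(L_n-L_n^{[d]})(N_ny)=\sum_{p>d}\frac{\kappa_p(n)}{p!\,(\sigma_n\rho_n)^p}\,y^p+o(1),
\end{equation}
uniformly for complex $|y|\le c_1/2$. By (\ref{three}), the sum is $O(|y|^{d+1})$. Together with (\ref{main}) and $\varsigma_nN_n\to0$, this proves [ii]. \qed

\subsection{Proof of Theorem \ref{th2}}

We first show that
\begin{equation}\label{third}
\kappa_3(n)=\E S_n^3\ge c\,n^{3/2}\varsigma_n\qquad\text{for large } n .
\end{equation}
Let $I_n=\sum_{1\le i\le j\le l\le n}\E X_iX_jX_l$. The difference $6I_n-\E S_n^3$ involves only terms with a repeated index. As the chain is reversible,
\begin{equation}\label{diag}
|\E S_n^3-6I_n|\le6n\sum_{m\ge0}\Bigl|\int_\T f^2K^mf\Bigr|
\le6n\sum_{k\ne0}\frac{|\widehat{f^2}(k)|\,|\hat f(k)|}{1-|\mu_k|}.
\end{equation}
This is $O(n)$ by (\ref{sums}), since $\widehat{f^2}(k)=O(|k|^{-s})$.

Reversibility also gives $\E X_iX_jX_l=\int_\T(K^{j-i}f)\,f\,(K^{l-j}f)$ for $i\le j\le l$. Hence
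\[
I_n=\sum_{k,k'\ne0}\hat f(k)\hat f(k')\hat f(-k-k')\sum_{j=1}^n\frac{1-\mu_k^j}{1-\mu_k}\cdot\frac{1-\mu_{k'}^{n-j+1}}{1-\mu_{k'}} .
\]
Under (a) or (b), every term is non-negative. If $\mu_q\ge0$ and $n(1-\mu_q)\ge4$, the terms with $k=k'=q$ and $n/4\le j\le3n/4$ contribute at least
\begin{equation}\label{contrib}
c\,n\,\hat f(q)^2\hat f(2q)\,\langle qa\rangle^{-4},
\end{equation}
where $c$ is an absolute constant.

In case (b), (\ref{contrib}) is of order $n\langle qa\rangle^{-4}$, while (\ref{diag}) is $O(n\langle qa\rangle^{-2})$, both with absolute constants. This proves (\ref{third}) when $\langle qa\rangle$ is small.

In case (a), we have $c/q_j\le\langle q_ja\rangle\le1/q_{j+1}$. So $\langle q_ja\rangle\asymp1/q_j$ and $q_{j+1}\le Cq_j$. Adding (\ref{contrib}) over the admissible $q_j$, we get
\[
I_n\ge c\,n\sum_{4\le q_j\le c\sqrt n}q_j^{4-3s}.
\]
The sum has at least $c\ln n$ terms, and the largest $q_j$ in it is of order $\sqrt n$. Thus $I_n\ge cn\ln n$ if $s=4/3$, and $I_n\ge cn^{3-3s/2}$ if $s<4/3$. Both dominate (\ref{diag}), and (\ref{third}) follows.

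By (\ref{main}), (\ref{Lcubic}) and (\ref{third}),
\[
\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}\ge\varsigma_n\Bigl(cx^3-C\frac{x^4}{N_n}-C(1+x)\Bigr),
\]
which gives (\ref{low1}). Suppose that $x_n\varsigma_n^{1/3}$ does not tend to $0$. By (\ref{sizes}), for small $\epsilon>0$ the point $x=\epsilon\varsigma_n^{-1/3}$ lies in $[0,x_n]\cap[C,cN_n]$ for infinitely many $n$. There (\ref{low1}) contradicts (\ref{equiv}). The converse is part of Theorem \ref{th1}.

For (\ref{low2}), note that by (\ref{cum}), uniformly for $0\le t\le1$,
\[
\E\sin(tW_n/\sigma_n)=\Im e^{-t^2/2+H_n(it)}=-\frac{\kappa_3(n)}{6v_n^3}\,t^3e^{-t^2/2}+o(\varsigma_n).
\]
Fix a smooth function $u\ge0$, $u\not\equiv0$, with compact support in $(0,1)$. Then $\phi(y)=\int_0^1u(t)\sin(ty)\,dt$ is an odd Schwartz function. For $Z$ standard normal, (\ref{third}) gives
\begin{equation}\label{test}
|\E\phi(W_n/\sigma_n)-\E\phi(Z)|\ge c\,\varsigma_n .
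\end{equation}
By integration by parts, the left-hand side is at most $\int|\phi'|$ times the supremum in (\ref{low2}). \qed

\subsection{Proof of Theorem \ref{th3}}

Write $\kappa_p(n,u)$ for the $p$th cumulant of $\sum_{i=1}^nu(\xi_i)$. Let $\mathcal P$ be the set of $p\ge3$ for which $\cos2\pi\xi_0$ has a non-zero $p$th cumulant. This set is infinite. Otherwise $\ln\E e^{t\cos2\pi\xi_0}$ would be a polynomial of degree at least $2$, although it is $O(|t|)$ on $\R$.

By assumption, there is an infinite set $\mathcal Q$ of positive integers $q$ with $\langle qa\rangle\le Cq^{-\tau}$. For $q\in\mathcal Q$ put $u_q(y)=q^{-s}\cos2\pi qy$. Fix $p\in\mathcal P$, and let $n=\lfloor\epsilon_pq^{2\tau}\rfloor$ with $\epsilon_p>0$ and $q$ large. Since $\E|U_i|\le\sqrt n$ for $i\le n$,
\[
\E\Bigl|\frac1n\sum_{i=1}^n\cos2\pi q\xi_i-\cos2\pi q\xi_0\Bigr|\le2\pi\langle qa\rangle\sqrt n\le C\sqrt{\epsilon_p}.
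\]
Both variables are bounded by $1$, and the second has the law of $\cos2\pi\xi_0$. If $\epsilon_p$ is small, the $p$th cumulant of the first is therefore bounded away from $0$, uniformly in $q$. Also $nq^{-s}\ge(\epsilon_p/2)^{r/2}\rho_n$. Hence there is $\beta_p>0$ such that
\begin{equation}\label{single}
|\kappa_p(n,u_q)|\ge\beta_p\rho_n^p\qquad\text{for all large } q\in\mathcal Q .
\end{equation}

Let $(p_i)_{i\ge1}$ be a sequence in $\mathcal P$ that takes each value of $\mathcal P$ infinitely often. Start with $f_0(y)=\cos2\pi y$ and $k_0=1$. At stage $i$, choose a large $k_i\in\mathcal Q$ with $k_i\ge2k_{i-1}$, and let $n_i=\lfloor\epsilon_{p_i}k_i^{2\tau}\rfloor\ge i$. The map
\[
t\mapsto\kappa_{p_i}(n_i,f_{i-1}+tu_{k_i})
\]
is a polynomial of degree $p_i$ with leading coefficient $\kappa_{p_i}(n_i,u_{k_i})$. By Chebyshev's theorem, a monic polynomial of degree $p$ has supremum norm at least $2^{1-p}$ on $[-1,1]$. So by (\ref{single}) there is $t_i\in[-1,1]$ such that $f_i=f_{i-1}+t_iu_{k_i}$ satisfies
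\[
|\kappa_{p_i}(n_i,f_i)|\ge2^{1-p_i}\beta_{p_i}\rho_{n_i}^{p_i}.
\]
All later terms together have supremum norm at most $2k_{i+1}^{-s}$. At the next stage we take $k_{i+1}$ so large that any perturbation of this size preserves half of the last bound. The limit $f=\lim f_i$ satisfies (F), and
\begin{equation}\label{big}
\limsup_{n\to\infty}|\kappa_p(n)|/\rho_n^p>0\qquad\text{for every } p\in\mathcal P .
\end{equation}
In particular $\kappa_p(n)/n$ is unbounded for all $p\in\mathcal P$ with $p>2/(2-r)$.

Suppose that the upper limit in the theorem is $0$ for some $\epsilon>0$ and some polynomials $\Pi_n$ of degree at most $D$. We may assume $\epsilon\le\alpha$ and $D\ge d$. Since $\varsigma_nN_n\to0$, (\ref{main}) shows that on $[0,\epsilon]$ the function $F_n$ of (\ref{tail}) is within $o(1)$ of a polynomial of degree at most $D$.

Choose $p\in\mathcal P$ with $p>D$. The $F_n$ are analytic and uniformly bounded on $|y|<c_1/2$. By (\ref{tail}), (\ref{big}) and Montel's theorem, a subsequence converges locally uniformly to a function $F$ with $F^{(p)}(0)\ne0$. On $[0,\epsilon]$, however, $F$ is a uniform limit of polynomials of degree at most $D$. So $F$ is such a polynomial, a contradiction. \qed

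\subsection{Proof of Proposition \ref{prQ}}

We use Theorem 1 of Mason and Zhou \cite{MZ}, as in \cite{Fan}. It assumes that, for some $K_n>0$ and $0<\epsilon_n<1$, and for all $0\le x\le\epsilon_n\sqrt n$,
\[
\Bigl|\ln\frac{\PP(Y_n>x)}{1-\Phi(x)}\Bigr|\vee\Bigl|\ln\frac{\PP(Y_n<-x)}{\Phi(-x)}\Bigr|\le K_n\frac{1+x^3}{\sqrt n}.
\]
Its conclusion is that, if $n\ge64K_n^2$, then $|Y_n-Z|\le2K_n(Y_n^2+1)/\sqrt n$ on the event $|Y_n|\le\min\{\epsilon_n,1/(8K_n)\}\sqrt n$.

By Theorem \ref{th1} and a passage to right limits in $x$, the assumption holds with $K_n=C\sqrt n\,\varsigma_n$ and $\epsilon_n=c/\rho_n$. Since $\varsigma_n\to0$ and $\varsigma_nN_n\le C$, this gives the first assertion. The second follows from (\ref{test}), because $\phi$ is Lipschitz. \qed

\end{document}
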